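# A LOGARITHMIC SMOOTHNESS BARRIER FOR SUBDIVISION BY CONTINUOUS MEDIANS AND QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Yu [*SIAM J. Numer. Anal.*, 42 (2004), pp. 997–1017] attached a nonlinear dyadic subdivision scheme to each continuous M-estimator and each even degree $2L$. Quadratic median interpolation is known to be exactly as smooth as its linearization. We show that this equality fails in every sufficiently large even degree. Started from fine samples of functions with uniformly nondegenerate critical points, the dyadic median scheme converges, and the worst Hölder exponent of its limits is $\log_2L+O(1)$. The exponent of its linearization is at least $L\log_2(4/3)-O(\log L)$. On the same data, every quantile has a worst exponent of order $\log L$, whereas the Huber estimator and the smoothed median retain linear growth. The equality also fails, by a smaller margin, for the triadic Donoho–Yu scheme of large even degree.

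**Key words.** median, M-estimator, polynomial interpolation, nonlinear subdivision, linearization principle, Hölder regularity

**AMS subject classifications.** 26A16, 41A05, 65D05, 65D10, 65T60

**1. Introduction.** The robust pyramid transform of Donoho and Yu [4] predicts fine-scale medians from coarse-scale ones by local polynomial interpolation. Pang and Yu [10], extending a theorem of Goodman and Yu [6], proved that this interpolation is well posed in every degree and for every continuous M-estimator. They left open the convergence of reconstruction from modified coefficients. The basic instance of that problem has all detail coefficients equal to zero. Reconstruction is then a nonlinear subdivision scheme, and one wants to know how much smoothness a higher degree provides.

The established results concern low degree. Convergence and Hölder estimates were obtained in [4] and by Oswald [9], and Lipschitz stability by Harizanov and Oswald [7]. The closest work to ours is that of Xie and Yu [11]. Confirming a conjecture of Donoho and Yu, they proved that quadratic median interpolation has the same critical Hölder exponent as linear midpoint interpolation. They also proposed a *linearization principle* for more general schemes, with numerical evidence that the two exponents agree in many cases. Data-dependent smoothness is known for a different, convexity-preserving scheme [12].

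We show that in high degree the smoothness of median subdivision is decided at the extrema, which the linearization does not see. At a nondegenerate extremum, the median differs from the midpoint value in at most one cell per level. That cell can destroy the cancellation on which the smoothness of the linear scheme rests. It replaces a decay rate that is exponentially small in $L$ by one of exact order $1/L$.

For large degrees and finely sampled data with nondegenerate critical points, the outcome is a dichotomy. A corner of the loss function at the origin limits the smoothness of the dyadic scheme to order $\log L$, while positive curvature there gives order $L$. Thus smoothing the median, which was proposed in [10] for the sake of Newton's method, also removes a smoothness barrier. We make no convergence claim for arbitrary data.

**2. Subdivision by continuous M-estimators.** Let $\rho:\mathbb R\to\mathbb R_+$ be convex and vanish only at zero. For $f$ continuous on a compact interval $I$, put
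$$m(f;I):=\arg\min_m\int_I\rho(f(x)-m)\,dx .$$
Let $\Pi_n$ denote the polynomials of degree at most $n$. We use the following facts from [10, Corollary 2.4, (3.1), Theorem 3.1].

(P1) The map $m(\cdot;I)$ commutes with adding constants and is nonexpansive in the maximum norm. If $m(f;I)=m(g;I)$, then $f-g$ has a zero in the interior of $I$.

(P2) If $p$ is a nonconstant polynomial, then $\int_I\rho'(p-m(p;I))\,dx=0$.

(P3) For $n+1$ nonoverlapping intervals $I_l$, the map $p\mapsto(m(p;I_l))_l$ is a homeomorphism of $\Pi_n$ onto $\mathbb R^{n+1}$.

We consider two classes of losses.

1. The loss is *cornered*, with parameter $\alpha\in(0,1)$, if
$$\rho(t)=A\,[\alpha\max(t,0)+(1-\alpha)\max(-t,0)]+\rho_1(t),$$
where $A>0$, $\rho_1'$ is Lipschitz near zero, and $\rho_1'(0)=0$. Examples are the quantiles, including the median ($\alpha=1/2$).

2. The loss is *curved* if it is $C^2$ near zero and $\rho''(0)>0$. Examples are Huber's loss and $\sqrt{t^2+\varepsilon^2}-\varepsilon$.

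Let $b\in\{2,3\}$ and $I_{j,k}:=b^{-j}[k,k+1]$. Given data $y^j$, define $p_{j,k}\in\Pi_{2L}$ and $y^{j+1}$ by
$$m(p_{j,k};I_{j,l})=y^j_l\quad(|l-k|\le L),\qquad y^{j+1}_n:=m(p_{j,\lfloor n/b\rfloor};I_{j+1,n}).$$
For $b=2$ this is the scheme of [10, section 5]. We use $b=3$ only with the median, which gives the scheme of [4]. Let $f_j$ equal $p_{j,k}$ on $b^{-j}[k,k+1)$. The scheme *converges* if $f_j$ tends uniformly to a continuous function $f$. Its Hölder exponent, capped at $2L+1$, is
$$s(f):=\sup\{s\le 2L+1:\ \|\Delta_t^{2L+1}f\|_\infty=O(t^s)\text{ as }t\downarrow0\}.$$

The *linearized scheme* replaces $m(p;I)$ by the value of $p$ at relative position $\alpha$ in $I$ if $\rho$ is cornered, and by the average of $p$ if $\rho$ is curved. Let $\bar s$ be the exponent of its limit from a unit impulse.

Call $F\in C^2(\mathbb R)$ a *Morse function* if $F'$ and $F''$ are bounded, $F''$ is uniformly continuous, and $\inf(|F'|+|F''|)>0$. Initial data $y^{j_0}$ form an *$\eta$-sample* of $F$ if
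$$h:=b^{-j_0}\le\eta\quad\text{and}\quad|y^{j_0}_k-m(F;I_{j_0,k})|\le\eta h^2\quad\forall k.$$

THEOREM 2.1. *Let $b=2$ and let $\rho$ be cornered. There are $C$ and $L_0$, depending only on $\alpha$, such that the following hold for every $L\ge L_0$, every Morse function $F$, and all sufficiently small $\eta>0$.*

(a) *The scheme converges from every $\eta$-sample of every translate of $F$, and $s(f)\ge\frac12\log_2L-C$. If $\alpha$ is not a fraction with odd denominator, in particular for the median, then*
$$s(f)\ge\log_2L-C.$$

(b) *If $F$ has a local minimum and a local maximum, then some $\eta$-sample of a translate of $F$ has*
$$s(f)\le\log_2L+C.$$

(c) *We have $\bar s\ge L\log_2(4/3)-C\log L$. If $F$ has no critical point, the limits in* (a) *satisfy the same bound.*

THEOREM 2.2. *Let $b=2$, $L\ge8$, and let $\rho$ be curved. For every Morse function $F$ and all sufficiently small $\eta$, the scheme converges from every $\eta$-sample of $F$, and $s(f)\ge L\log_2(4/3)-1$.*

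THEOREM 2.3. *For the triadic median scheme there are $\kappa>0$ and $L_0$ with the following property. Let $L\ge L_0$, let $F$ be a Morse function with a local minimum, and let $\eta$ be sufficiently small. Then the scheme converges from all $\eta$-samples of translates of $F$, and one of these has $s(f)\le\bar s-\kappa L^{-1/2}$.*

Below, $C$ and $\kappa$ are positive constants depending only on $\alpha$, and $C_L$ may also depend on $L$. The symbol $\tilde O$ hides powers of $\log L$, and *negligible* means smaller than every power of $1/L$. Except when treating curved losses, we take $L$ large.

**3. Linear models.** At each level we use a coordinate in which the cells are $[l,l+1]$. By (P1), $p_{j,k}-p_{j,k-1}$ has a zero in each of the $2L$ cells $k-L,\dots,k+L-1$. Hence
$$p_{j,k}-p_{j,k-1}=(-1)^kc^j_k\,\omega_k,\tag{3.1}$$
where $\omega_k$ is the monic polynomial with these zeros. We call the numbers $c^j_k$ the *jumps*. On any fixed number of nearby cells, (3.1) is bounded by $C_L|c_k^j|$. Floater [5] used differences of adjacent polynomial pieces in a similar way for linear interpolatory schemes.

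**3.1. Transfer matrices.** A *model* assigns a probability measure $\mu_l$ to each cell. Let $\beta\in\{\alpha,1-\alpha\}$. In the *uniform point model*, $\mu_l=\delta_{l+\beta}$. In the *averaging model*, $\mu_l$ is Lebesgue measure.

The *extremum model* with center $\xi$ is the derivative of the $\beta$-quantile at the parabola $(x-\xi)^2$. At level $j$, number the cells so that the center has coordinate $\xi_j:=b^j\xi-\lfloor b^j\xi\rfloor$, and call $[0,1]$ the *central cell*. For $l\ne0$ put $\mu_l=\delta_{t_l}$, where
$$t_l:=l+\beta\quad(l>0),\qquad t_l:=l+1-\beta\quad(l<0).$$
On the central cell put
$$\mu_0:=\begin{cases}\delta_\beta,&\xi_j<\beta/2,\\ \frac12(\delta_{\xi_j-\beta/2}+\delta_{\xi_j+\beta/2}),&\beta/2<\xi_j<1-\beta/2,\\ \delta_{1-\beta},&\xi_j>1-\beta/2.\end{cases}$$
The level is *singular* if $\xi_j\in\{\beta/2,1-\beta/2\}$ and *regular* otherwise.

A polynomial is *null* on a cell if the measure of that cell annihilates it. On the central cell of a singular level, null means that it has a zero in the closed cell. An *orbit* of a model is a family $p_{j,k}\in\Pi_{2L}$ such that

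- $p_{j,k}-p_{j,k'}$ is null on $I_{j,l}$ whenever $|l-k|,|l-k'|\le L$;
- $p_{j+1,n}-p_{j,\lfloor l/b\rfloor}$ is null on $I_{j+1,l}$ whenever $|l-n|\le L$.

Formula (3.1) holds for orbits as well.

Consider one step of an extremum model, in the fine coordinate $z=bx$. The fine central cell has index $r=\lfloor b\xi_j\rfloor$. Write $\mu_0'$ for its measure, translated to $[0,1]$. For $a,u\in[0,1]$, put $t_0:=a$, $x_r:=r+u$, and $x_l:=r+t_{l-r}$ for $l\ne r$. Define
$$\omega_k(x)=\prod_{l=k-L}^{k+L-1}(x-t_l),\qquad\Omega_n(z):=\prod_{l=n-L-1}^{n+L}(z-x_l),$$
$$K_{nk}(a,u):=(-1)^{n-r+k}\sum_{\substack{n-L-1\le l\le n+L\\ l\ge bk}}\frac{\omega_k(x_l/b)}{\Omega_n'(x_l)}.\tag{3.2}$$
Throughout, $d:=n-bk$. Note that $K_{nk}=0$ for $|d|>L$.

LEMMA 3.1. *An orbit of an extremum model satisfies $c^{j+1}=T_jc^j$, where*
$$(T_j)_{n-r,k}=\Lambda_n\int K_{nk}(a_k,u)\,\nu_n(du).\tag{3.3}$$
*Here $a_k\in[0,1]$, $\nu_n$ is a probability measure on $[0,1]$, and $|\Lambda_n|\le CL$.*

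*If levels $j$ and $j+1$ are regular, then $T_j$ depends only on $\xi_j$, and $\Lambda_n=2L+O(1)$. In that case, whenever the central nodes occur in the products, $a_k$ is the mean of the probability measure proportional to $|\omega_k(x)/(x-a)|\,\mu_0(dx)$, and $\nu_n$ is proportional to $|\Omega_n'(r+u)|\,\mu_0'(du)$.*

*Proof.* Let $q_n$ be the fine polynomials, and let $D_u$ be the divided difference at the zeros of $\Omega_n$. At each node we evaluate $f_j$ using the piece that belongs to the node's cell. Let $a_k$ be the central zero in (3.1). Since $D_u$ annihilates $\Pi_{2L}$,
$$(-1)^{n-r}D_uf_j=\sum_kK_{nk}(a_k,u)c_k^j.$$
It remains to express the coefficient of $z^{2L}$ in $q_n-q_{n-1}$ as $\Lambda_n\int D_uf_j\,\nu_n(du)$.

Choose $u$ so that $f_j-q_{n-1}$ vanishes at $x_{n-L-1},\dots,x_{n+L-1}$ and $f_j-q_n$ vanishes at $x_{n+L}$. Newton's remainder formula gives
$$(q_n-q_{n-1})(x_{n+L})=\Omega_n'(x_{n+L})D_uf_j.$$
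The zeros of $q_n-q_{n-1}$ are $x_{n-L},\dots,x_{n+L-1}$, except that the central one may be displaced within its cell. All other nodes have distance at least $\beta$ from that cell. This proves (3.3) with $\nu_n=\delta_u$ and $|\Lambda_n|\le CL$.

Now let both levels be regular. The formula for $a_k$ restates $\mu_0(\omega_k)=0$. With the stated $\nu_n$, both $\int D_u\,\nu_n(du)$ and the required coefficient are linear combinations of the same $2L+2$ cell measures, and both annihilate $\Pi_{2L}$. They are therefore proportional. To find the factor, apply them to $z^{2L+1}$. The first gives $1$. The coefficient of $z^{2L}$ in $q_n$ is the sum of the zeros of $z^{2L+1}-q_n$. These zeros are nodes, except possibly in the central cell, so $\Lambda_n=2L+O(1)$. ∎

Any matrix of the form described in the lemma will be called a *transfer matrix*.

**3.2. The uniform models.** In the uniform point model and the averaging model, the jumps equal $\Delta^{2L+1}y/(2L)!$ up to signs and a shift. They evolve by a fixed matrix $\bar T$. Let $m_0$ be the trigonometric symbol of the scheme, normalized by $m_0(0)=1$.

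PROPOSITION 3.2. (a) *For $b=2$ we have $\|\bar T^N\|_\infty\le C_L\lambda^N$, with $\lambda=C\sqrt L(3/4)^L$ in the point model and $\lambda=(3/4)^L$ in the averaging model.*

(b) *In the point model, $m_0$ has no zero in $[-\pi/b,\pi/b]$.*

*Proof.* Write the Lagrange interpolant of $e^{i\theta x}$ at $-L,\dots,L$ as $e^{i\theta x}(1+e(x,\theta))$. Differentiating the Lagrange formula gives
$$|\partial_\theta e(x,\theta)|=\frac{|2\sin(\theta/2)|^{2L}}{(2L)!}\prod_{|l|\le L}|x-l|,\qquad e(x,0)=0.$$
For $|x|<1/2$ and $|\theta|\le\pi$, integration yields
$$|e(x,\theta)|\le\pi|x|\prod_{l=1}^L\Big(1-\frac{x^2}{l^2}\Big),\qquad|e(x,\theta)|\le C\sqrt L\,|\sin(\theta/2)|^{2L+1}.$$
The first bound tends to $|\sin\pi x|<1$. The new nodes have offsets $z_l=(l+\beta)/b-\beta\in(-\frac12,\frac12)$, $0\le l<b$, and
$$|m_0(\theta)|=\Big|1+\frac1b\sum_le(z_l,b\theta)\Big|.$$
This proves (b).

For $b=2$ we also have $|m_0(\theta+\pi)|=\frac12|e(z_0,2\theta)-e(z_1,2\theta)|$. The scheme for the differences has symbol $t(\theta)=2m_0(\theta)(1+e^{-i\theta})^{-2L-1}$. Hence
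$$|t|\le C\sqrt L\,g^L,\qquad g(\theta):=\max\{\tfrac12,\sin^2(\theta/2)\}.$$
Average interpolation is the derivative of Deslauriers–Dubuc interpolation [3]. For it,
$$|t|=4^{-L}\sum_{l=0}^L\binom{L+l}l\sin^{2l}(\theta/2)\le g^L,$$
because the sum equals $2^L$ at $\theta=\pi/2$.

We finish with the classical argument of [2, Chapter 7]. Either $g(\theta)\le3/4$ or $g(\theta)g(2\theta)\le9/16$, so $\prod_{l<N}g(2^l\theta)\le(3/4)^{N-1}$. The entries of $\bar T^N$ are bounded by $\sup_\theta\prod_{l<N}|t(2^l\theta)|$, and each row has $O(L)$ nonzero entries. ∎

**4. The transfer matrix at an extremum.** Put
$$G(x):=\frac1{\Gamma(1+\beta-x)\Gamma(\beta+x)},\qquad R(z):=\frac{(z/b-a)\,G(z/b)}{(z-r-u)\,G(z-r)}.$$
Let $\mathcal L_k$ be the upward vertical line midway between $x_{bk-1}$ and $x_{bk}$, and set
$$\tau_k(a,u):=\frac1{2\pi i}\int_{\mathcal L_k}R(z)\,dz.$$
For two regular levels, let $\bar a$ be the mean of the probability measure proportional to $G\mu_0$, and let $\bar\nu$ be the probability measure proportional to $G\mu_0'$. Put $\tau_k:=\int\tau_k(\bar a,u)\,\bar\nu(du)$. These numbers do not depend on $L$.

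Call a bounded sequence *tame* if it has the form
$$\sigma_k=(-1)^{(b+1)k}\big(A_\pm+B_\pm/k+O(k^{-2})\big),\qquad k\to\pm\infty,$$
with all bounds depending only on $\alpha$. Let $H:=\sqrt L\log^2L$.

LEMMA 4.1. *For all $n,k$ we have $|K_{nk}|\le L^Ce^{-\kappa d^2/L}$. For $|n|,|k|\le2H$ we have $|K_{nk}|\le CL^{-2}e^{-\kappa d^2/L}$. In the latter range, if both levels are regular,*
$$\begin{aligned}L^2\!\int K_{nk}(a_k,u)\,\nu_n(du)={}&e^{-d^2/L}\Big[\tau_k+\sum_{e,p,q}L^{-e/2}\Big(\frac n{\sqrt L}\Big)^p\Big(\frac k{\sqrt L}\Big)^q\sigma^{epq}_k\Big]\\&+\tilde O(L^{-3/2})\,e^{-\kappa d^2/L}.\end{aligned}\tag{4.1}$$
*The sum runs over a fixed finite set with $e\in\{1,2\}$, and the sequences $\tau_k$ and $\sigma_k^{epq}$ are tame.*

*Proof.* By the residue theorem, the sum in (3.2) equals
$$-\frac1{2\pi i}\int_{\mathcal L_k}\frac{\omega_k(z/b)}{\Omega_n(z)}\,dz.$$
Write $z=bk+w$ and $y=\operatorname{Im}w$, and assume $|d|\le L$.

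*Step 1.* The $l$th fine node on either side of $\mathcal L_k$ has distance at least $\max(l-\frac32,\beta/2)$ from it. The $l$th coarse node on either side has distance at most $l+1$ from $\operatorname{Re}z/b$. Therefore
$$\Big|\frac{\omega_k(z/b)}{\Omega_n(z)}\Big|\le\frac{L^C}{1+y^2}\prod_{l=1}^L\frac{l^2+y^2/b^2}{l^2+y^2}\prod_{l=1}^{|d|}\frac{|L+2-l+iy|}{|L+1+l+iy|}.$$
The first product is at most $Ce^{-\kappa\min(|y|,L)}$. The second is at most $1$, and at most $e^{-\kappa d^2/L}$ if $|y|\le L$. This proves the first assertion. It also shows that the range $|y|>\log^2L$ contributes a negligible multiple of $e^{-\kappa d^2/L}$.

*Step 2.* Let $E_L(x):=\Gamma(L+\beta+x)\Gamma(L+\beta-x)$. For $|n|,|k|\le2H$,
$$\omega_k(x)=(-1)^{k+L-1}(x-a)G(x)E_L(x-k),$$
$$\Omega_n(z)=(-1)^{n-r+L}(z-r-u)G(z-r)E_{L+1}(z-n).$$
Consequently
$$K_{nk}=\frac1{2\pi i}\int_{\mathcal L_k}R(z)\frac{E_L(w/b)}{E_{L+1}(w-d)}\,dz.$$
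Expand the even functions $\log E_L$ and $\log E_{L+1}$ to fourth order; the remainder is $O(|x|^6L^{-5})$. For $|y|\le\log^2L$ this gives
$$L^2\frac{E_L(w/b)}{E_{L+1}(w-d)}=e^{-d^2/L}\Big[1+\frac{2dw}L+\frac1LQ\Big(w,\frac d{\sqrt L}\Big)+\tilde O(L^{-3/2})\Big],\tag{4.2}$$
where $Q$ is a fixed polynomial.

*Step 3.* The reflection formula and Stirling's formula give $|R|\le Ce^{-|y|}$ on every $\mathcal L_k$. In the right half-plane they give
$$R(z)=\frac{\sin\pi(z/b-\beta)}{\sin\pi(z-r-\beta)}\Big(b^{2\beta-1}+\frac{\text{const}}z+O(|z|^{-2})\Big),$$
and there is an analogous formula on the left. Hence each moment $\int_{\mathcal L_k}w^qR\,dz$ is tame, uniformly in $a$ and $u$. Together with (4.2), this proves the second assertion. It also gives an expansion of the form (4.1) for fixed $a,u$.

Finally, the measures defining $a_k$ and $\nu_n$ are proportional to $G(x)E_L(x-k)\mu_0(dx)$ and $G(u)E_{L+1}(u+r-n)\mu_0'(du)$. The same Taylor formula expands $a_k$ about $\bar a$, and $\nu_n$ about $\bar\nu$, in powers of $L^{-1/2}$. The coefficients are polynomials in $k/\sqrt L$ and $n/\sqrt L$. Since $R$ is affine in $a$, (4.1) follows. ∎

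**4.1. A limit of rank one.** Call $\{|k|\le8L\}$ the *window*. Rows of a transfer matrix in the window involve only columns in the window. For vectors on it, define
$$\|c\|_0:=\max_k\frac{|c_k|}{\cosh(k/\sqrt L)},\qquad\|c\|_*:=\|c\|_0+L^{3/8}\|\Delta c\|_0+L^{3/4}\|\Delta^2c\|_0.$$
Let $\gamma_n:=e^{-n^2/L}$, so that $\|\gamma\|_*=1+o(1)$. Divergent alternating series are summed in the sense of Abel.

PROPOSITION 4.2. (a) *Every transfer matrix satisfies $\|Tc\|_0\le CL^{-1/2}\|c\|_0$.*

(b) *If $b=2$ and both levels are regular, then, with $\tau:=\sum_k\tau_k$,*
$$\|LTc-2\tau c_0\gamma\|_*\le\tilde O(L^{-1/4})\|c\|_*.$$
*In particular, $\|Tc\|_*\le CL^{-1}\|c\|_*$.*

*Proof.* The first bound of Lemma 4.1 gives $|(Tc)_n|\le L^Ce^{|n|/(b\sqrt L)}\|c\|_0$. Thus the rows $|n|\ge H$ are negligible in both norms. In rows $|n|\le2H$, the columns $|k|>2H$ are negligible because $|d|\ge|k|$. The second bound of the lemma now gives (a).

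For $b=2$, the tails of a tame sequence are $\frac12(-1)^kA_\pm+O(1/|k|)$. Two summations by parts therefore give, for finitely supported $v$,
$$\Big|\sum_k\sigma_kv_k-v_0\sum_k\sigma_k\Big|\le C\sum_k\Big(\frac{|\Delta v_k|}{1+|k|}+|\Delta^2v_k|\Big).$$
Apply this to each term of (4.1), with
$$v_k=c_k\,\Delta_n^l\big[e^{-d^2/L}(n/\sqrt L)^p(k/\sqrt L)^q\big],\qquad l=0,1,2.$$
Each difference of the bracket gains a factor $L^{-1/2}$. The right side is thus at most $\tilde O(L^{-l/2-1/4})\cosh(n/\sqrt L)\|c\|_*$.

The term containing $\tau_k$ produces $\tau c_0\gamma_n$, and the other terms carry an extra factor $L^{-1/2}$. The remainder in (4.1) and the error in $\Lambda_n/L=2+O(1/L)$ contribute $\tilde O(L^{-1})\|c\|_*$ in $\|\cdot\|_0$, hence $\tilde O(L^{-1/4})\|c\|_*$ in $\|\cdot\|_*$. The shift by $r$ changes $\gamma$ by $O(L^{-1/2})$ in $\|\cdot\|_*$. ∎

For midpoint nodes, $\tau_k$ is a constant times $(-1)^k$, and $\tau=0$. The next lemma shows that an extremum can break this cancellation.

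LEMMA 4.3. *Let $b=2$. Then $\tau\ne0$ if $\beta<1/2$ and $\xi_j=0$, and also if $\beta=1/2$ and $\xi_j\in\{1/3,2/3\}$.*

*Proof.* For fixed $a,u$, the difference $\Delta\tau_k=\tau_{k+1}-\tau_k$ is the sum of the residues of $R$ at $x_{2k}$ and $x_{2k+1}$. Summation by parts gives
$$\tau=-\sum_kk\,\Delta\tau_k=-\sum_k(k+\tfrac12)\Delta\tau_k.\tag{4.3}$$

*Step 1.* Let $\beta<1/2$ and $\xi_j=0$. Then $r=0$ and $a=u=\beta$. The function $R$ is even, and
$$R(z)=\frac{\sin\pi(z/2-\beta)}{\sin\pi(z-\beta)}V(z),\qquad V(z):=\frac{U(z)}{U(z/2)},\quad U(z):=\frac{\Gamma(z+\beta)}{\Gamma(z+1-\beta)}.$$
By (4.3), $\pi\tau=\sum_{k\ge0}(-1)^k(2k+1)v_k$, where
$$v_k=\sin(\pi\beta/2)\,V(2k+\beta)+\cos(\pi\beta/2)\,V(2k+1+\beta).$$
Gauss's integral for the digamma function gives
$$-\frac{V'(z)}{V(z)}=\int_0^\infty e^{-zt}\,[g(t)-g(2t)]\,dt,\qquad g(t):=\frac{\sinh((\frac12-\beta)t)}{\sinh(t/2)}.$$
Since $g$ is strictly decreasing, $V$ is completely monotone and nonconstant. By Bernstein's theorem, $v_k=v_\infty+\int_{(0,1)}t^k\,d\sigma(t)$ for a nonzero positive measure $\sigma$. The constant contributes zero to the Abel sum, so
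$$\pi\tau=\int\frac{1-t}{(1+t)^2}\,d\sigma(t)>0.$$

*Step 2.* Let $\beta=1/2$ and $\xi_j=1/3$. Then $r=0$ and $G(x)=\cos(\pi x)/(\pi(\frac12-x))$. The measures $\mu_0$ and $\mu_0'$ are supported on $\{\frac1{12},\frac7{12}\}$ and $\{\frac5{12},\frac{11}{12}\}$. With $t=\tan(\pi/12)=2-\sqrt3$,
$$A:=2\bar a=\frac{1+35t}{6(1+5t)}\in(0.73,\,0.75).$$
We have $R(z)=V(z)\cos(\pi z/2)/\cos\pi z$, where now
$$V(z)=\frac{(z-A)(z-\frac12)}{(z-1)(z-u)}=1+\frac{1-A}{2(1-u)(z-1)}-\frac{(u-A)(u-\frac12)}{(1-u)(z-u)}.$$
For $k\ne0$,
$$\Delta\tau_k(\bar a,u)=-\frac{(-1)^k}{\pi\sqrt2}\,[V(2k+\tfrac12)+V(2k+\tfrac32)].$$
Put $\chi(s):=s/\sin(\pi s/2)$. The partial fraction expansion of the cosecant gives $\sum_k(-1)^kk/(2k+s)=-\frac\pi4\chi(s)$. Hence (4.3) yields
$$\sum_k\tau_k(\bar a,u)=-\frac{1-A-\sqrt2\,(u-A)(u-\frac12)\,[\chi(\frac12-u)+\chi(\frac32-u)]}{8(1-u)}.$$
Here $0<\chi\le1$ on $[-1,1]$ and $0<\chi(13/12)<2$. The term subtracted from $1-A$ is therefore at most $\sqrt2\cdot\frac13\cdot\frac1{12}\cdot3$ for $u=5/12$, and at most $\sqrt2\cdot\frac15\cdot\frac5{12}\cdot2$ for $u=11/12$. Both numbers are less than $\frac14<1-A$. Averaging over $u$ gives $\tau<0$.

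Passing to $\xi_j=2/3$ replaces the averaged function $R(z)$ by $R(2-z)$, which leaves $\tau$ unchanged. ∎

**4.2. Invariant cones.** We use three extremum models, each with a rate $\lambda_-$:

(i) $b=2$, $\beta<1/2$, $\xi=0$, and $\lambda_-=|\tau|/L$;

(ii) $b=2$, $\beta=1/2$, $\xi=1/3$, and $\lambda_-=|\tau|/L$;

(iii) $b=3$, $\beta=1/2$, $\xi=1/2$, and $\lambda_-=\lambda_0(1+\kappa L^{-1/2})$, where $\lambda_0:=2/(3\sqrt{3\pi L})$ and $\kappa$ is small.

In each of them all levels are regular, and $\xi_j$ has period one or two.

PROPOSITION 4.4. *In each of these models there are a closed cone $\mathcal C$ of window vectors with nonempty interior, a linear functional $\Theta$, and $\varepsilon_0>0$ with the following properties. On $\mathcal C$ we have $\|c\|_0\le C|\Theta(c)|$. If $c\in\mathcal C$ and $\|c'-T_jc\|_0\le\varepsilon_0\|c\|_0$, then*
$$c'\in\mathcal C\quad\text{and}\quad|\Theta(c')|\ge\lambda_-|\Theta(c)|.$$
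*Moreover, the triadic midpoint model satisfies $\|\bar T\|_\infty=\lambda_0(1+\tilde O(1/L))$.*

*Proof.* Since $\varepsilon_0$ may depend on $L$, it suffices to prove strict inequalities for $c'=T_jc$. In cases (i) and (ii), take $\Theta(c)=c_0$ and $\mathcal C=\{\|c\|_*\le2|c_0|\}$, and apply Proposition 4.2(b) and Lemma 4.3. We turn to (iii).

*Step 1.* Here $r=1$, $\bar a=1/2$, and $\bar\nu$ is uniform on $\{1/4,3/4\}$. With $\zeta=z-3/2$, the average of $R$ is
$$\frac{\sin(\pi\zeta/3)}{\sin\pi\zeta}\,(1+e_\zeta),\qquad e_\zeta:=\frac1{16\zeta^2-1}.$$
The midpoint model, which has $a=u=1/2$, gives the same expression without $e_\zeta$. Its value of $\tau_k$ is
$$-\frac1{2\pi}\int_{\mathbb R}\frac{\cosh(\pi y/3)}{\cosh\pi y}\,dy=-\frac1{\pi\sqrt3}.$$
Summing the residues of the remaining term gives $\tau_k=-1/(\pi\sqrt3)-\vartheta_k$, where
$$\vartheta_k=\vartheta_{1-k}=\frac{\sqrt3}{2\pi}\sum_{l\ge k}(e_{3l-1}-e_{3l+1})>0\qquad(k\ge1).$$
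Note that $\vartheta_k=O(k^{-2})$.

For all $a,u$, the moments of $R$ on $\mathcal L_k$ differ from their midpoint values by $O(1/(1+|k|))$. By (4.2), the left side of (4.1) therefore equals
$$e^{-d^2/L}\Big(\tau_k+\frac{\text{const}\cdot d}L\Big)+\tilde O\Big(\frac{L^{-1/2}}{1+|k|}+\frac1L\Big)e^{-\kappa d^2/L}.\tag{4.4}$$
This also holds for the midpoint model, with $\vartheta_k=0$. The term odd in $d$ sums over $k$ to $O(L^{-1/2})$. Since $|\bar T_{nk}|$ depends only on $d$, summation gives the assertion about $\|\bar T\|_\infty$.

*Step 2.* Put $P_{nk}:=3(\pi L)^{-1/2}e^{-(n-3k)^2/L}$ and write $-T_j/\lambda_0=P+D$. By Poisson summation, the row sums of $P$ are $1$ up to negligible errors. Formula (4.1) gives
$$\|Dc\|_0+\sqrt L\,\|\Delta Dc\|_0\le\tilde O(L^{-1/2})\|c\|_0.$$
Summing (4.4) gives
$$\|D\mathbf 1-\kappa_1L^{-1/2}\gamma\|_0=\tilde O(1/L),\qquad\kappa_1:=3\sqrt{3\pi}\sum_k\vartheta_k>0.$$

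Let $\Theta$ be the average with weights proportional to $e^{-8k^2/L}$. The identity $8n^2+(n-3k)^2=9(n-k/3)^2+8k^2$ shows that $\Theta P=\Theta$ up to a negligible error. Also,
$$\sum_{l>k}(P_{n+1,l}-P_{nl})=\tfrac13P_{nk}+O(L^{-1}e^{-\kappa d^2/L}),$$
again up to a negligible error. Summation by parts and $\frac13e^{1/36}<\frac12$ then give $\|\Delta Pc\|_0\le\frac12\|\Delta c\|_0$, plus a negligible multiple of $\|c\|_0$.

*Step 3.* Let $\mathcal C:=\{\sqrt L\|\Delta c\|_0\le L^{-1/4}|\Theta(c)|\}$. If $c\in\mathcal C$ and $\Theta(c)=1$, summing differences gives $\|c-\mathbf 1\|_0\le CL^{-1/4}$. Hence
$$\Theta((P+D)c)=1+\kappa_1\Theta(\gamma)L^{-1/2}+\tilde O(L^{-3/4}),$$
$$\sqrt L\,\|\Delta(P+D)c\|_0\le\tfrac12L^{-1/4}+\tilde O(L^{-1/2}).$$
Since $\Theta(\gamma)\to\sqrt{8/9}$, the required strict inequalities follow. ∎

**4.3. Orbits on the whole line.** We need two further properties of the extremum models.

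PROPOSITION 4.5. *Uniformly in $\xi$, successive transfer matrices satisfy*
$$\|T_{N-1}\cdots T_0\|_\infty\le C_L\lambda^N\tag{4.5}$$
*with $\lambda=CL^{-1/2}$. If $b=2$ and $\alpha$ is not a fraction with odd denominator, one can take $\lambda=C/L$.*

*Proof.* On the window all norms are equivalent, with constants depending on $L$. The first bound there follows from Proposition 4.2(a). For $b=2$, two singular levels would force $(2^l\pm1)\beta\in2\mathbb Z$ for some $l\ge1$. Under the additional hypothesis there is thus at most one, and Proposition 4.2(b) applies to all but two factors.

A general row $n$ of the product involves, at level $j$, only indices within $L+2$ of $b^{j-N}n$. As long as $b^{j-N}|n|\le6L$, these lie in the window. After one more step their stencils avoid the central cell. The remaining factors then act as in a uniform point model, whose rate is at most $\lambda$ by Propositions 3.2 and 4.4. ∎

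Slow decay of the jumps does not by itself prevent the limit from being smooth. The next lemma will exclude that possibility. Its treatment of roots follows the ideas of Jia and Wang [8].

LEMMA 4.6. *Consider an orbit, indexed by $j\ge0$ and $k\in\mathbb Z$, of an extremum model without singular levels. If $f_j$ converges locally uniformly to an element of $\Pi_{2L}$, then $c^j=0$ for all large $j$.*

*Proof.* Subtract the limit, and put $y^j_l:=\mu_l(p_{j,l})$. Far to the right the model is a uniform point model. That scheme converges, because its jumps decay geometrically and bound $f_{j+1}-f_j$. Its basic limit function $\phi$ is continuous and compactly supported, with $|\hat\phi(\theta)|=\prod_{l\ge1}|m_0(\theta/b^l)|$. By Proposition 3.2(b), $\hat\phi$ has no zero in $[-\pi,\pi]$.

For all $x\in[0,1]$ and all large $l$, we have $\sum_k\phi(x+k)y^j_{l-k}=0$. The right tail of $y^j$ is therefore a finite sum of terms $P_z(l)z^l$ with polynomials $P_z\ne0$. Each base $z$ lies in the finite set $Z$ of common nonzero roots of the Laurent polynomials $\sum_k\phi(x+k)z^{-k}$. The set $Z$ misses the unit circle, since $e^{i\theta}\in Z$ implies $\hat\phi(\theta)=0$.

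If $z$ is a base at level $j+1$, then $z^b$ is a base at level $j$. The moduli of the bases thus tend to $1$, so for large $j$ there are none. The same holds on the left. Hence $y^j$ is finitely supported for large $j$.

Suppose such a $y^j$ is nonzero. By symmetry we may assume that its last nonzero index is $k\ge0$. Then $p_{j,k+L}$ vanishes exactly at $t_{k+1},\dots,t_{k+2L}$. In particular it does not vanish at the node of the last subcell of cell $k+L$. The last nonzero index at the next level is therefore at least $b(k+L)$. Eventually this index lies far inside the uniform region. There the last nonzero translate of $\phi$ cannot be cancelled by earlier ones, so the limit is not zero. This is a contradiction. ∎

**5. Smoothness of the nonlinear schemes.** We now fix $L$ and allow constants to depend on $L$, $\rho$, and $F$. The nonlinear scheme is compared with the models by compactness. We omit the index of the sequences involved.

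A sequence of polynomials $P$ has *shape* $B$ with *scale* $\sigma$ if $\sigma\to0$, $\sigma$ has constant sign, and $P'/\sigma\to B'$. Here $B(x)=x$ or $B(x)=(x-\xi)^2$. For cornered $\rho$, the associated model is the uniform point model or the extremum model, respectively, with $\beta=\alpha$ if $\sigma>0$ and $\beta=1-\alpha$ if $\sigma<0$. For curved $\rho$ it is the averaging model.

LEMMA 5.1. *Let $P$ have shape $B$ with scale $\sigma$, and let $0<\varepsilon=o(|\sigma|)$. All polynomials below lie in $\Pi_{2L}$.*

(a) *Suppose that $p-P$ and $q-P$ are $o(|\sigma|)$, that $m(p;I)=m(q;I)$ on a fixed cell $I$, and that $(p-q)/\varepsilon\to g$. Then $g$ is null on $I$.*

(b) *If $m(q;I)-m(P;I)=O(\varepsilon)$ on $2L+1$ consecutive cells, then $q-P=O(\varepsilon)$.*

(c) *Consider runs of the nonlinear scheme with $p_{0,0}=P$ and $c^0_k=O(\varepsilon)$ for each $|k|\le M$, where $4L\le M\le\infty$. Along a subsequence, $(p_{j,k}-P)/\varepsilon$ converges whenever $I_{j,k}\subset[-M+2L,M-2L]$. The limits satisfy the orbit relations of the associated model.*

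*Proof.* To prove (a), rescale $I$ to length one and write $m$ for the common estimator. If $\rho$ is curved, subtracting the two identities (P2) gives $\int_I(\rho''(0)+o(1))(p-q)=0$, as required. On a singular central cell, use (P1).

In the remaining cases we may change signs and assume $\sigma>0$. By (P2),
$$\operatorname{meas}\{x\in I:p<m\}=\beta+A^{-1}\int_I\rho_1'(p-m),$$
and likewise for $q$. The two measures tend to $\beta$ and differ by $O(\varepsilon)$. Both sets are therefore intervals that converge to the sublevel interval of $B$ of length $\beta$. An endpoint of that interval on $\partial I$ is eventually an endpoint of both sets, since $B$ is strictly below the level there.

At an endpoint $x$ interior to $I$ we have $B'(x)\ne0$. The corresponding endpoints $x_p,x_q$ satisfy $(p-q)(x_p)=q(x_q)-q(x_p)$, so
$$\sigma(x_q-x_p)/\varepsilon\to g(x)/B'(x).$$
Compare the lengths of the two intervals and use $\sigma\to0$. This gives $\sum_xg(x)/|B'(x)|=0$, summed over the interior endpoints. If there are two of them, their weights are equal. This proves (a).

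Suppose (b) fails. Move the data along a segment from those of $P$ to those of $q$. By (P3) we find, along a subsequence, polynomials $\tilde q$ with $\|\tilde q-P\|=\varepsilon'$, where $\varepsilon\ll\varepsilon'\ll|\sigma|$, whose estimators differ from those of $P$ by $O(\varepsilon)$. Subtract this constant on each cell and apply (a). A limit of $(\tilde q-P)/\varepsilon'$ then has norm one and is null on $2L+1$ cells. It has $2L+1$ distinct zeros, which is impossible.

For (c), boundedness follows by induction on $j$ from (3.1), nonexpansiveness, and (b). A diagonal argument and (a) complete the proof. ∎

**5.1. Convergence and the lower bounds.** Let $\lambda$ be a rate for which (4.5) holds in all the models that can occur. Propositions 3.2, 4.4, and 4.5 provide it, and $2\lambda<b^{-2}$ under the hypotheses of each theorem. All estimates below are uniform over translates of $F$. Put
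$$\delta_j:=b^{-j}+\|f_j'-F'\|_\infty+\|f_j''-F''\|_\infty,$$
with derivatives taken piecewise.

*Step 1: shapes.* Take any sequence of runs and cells $I_{j,k}$ with $\delta_j\to0$, and let $h=b^{-j}$. Rescale the cell to $[0,1]$. Its polynomial $P$ satisfies
$$P'(x)=hA+h^2\big(F''(kh)\,x+o(1)\big),\qquad A=F'(kh)+o(1).$$
If $|A|/h\to\infty$, a subsequence has shape $x$ with scale $hA$. If $A/h$ stays bounded, the Morse condition keeps $F''(kh)$ away from zero, and a subsequence has a parabolic shape with scale $h^2F''(kh)/2$. In both cases $h^2=O(|\sigma|)$. Since $2L>2$, we also have
$$\|c^j\|_\infty=o(b^{-2j})\quad\text{as }\delta_j\to0.\tag{5.1}$$
If $F$ has no critical point, then $\inf|F'|>0$, and only the shape $x$ occurs.

The quadratic Taylor polynomials of $F$ have shapes in the same way. By Lemma 5.1(b), the initial polynomials of an $\eta$-sample differ from them by $o(h^2)$ in level coordinates. Hence $\delta_{j_0}\to0$ as $\eta\to0$.

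*Step 2: contraction.* Choose $N\ge2$ with $C_L\lambda^N<(2\lambda)^N$. We claim that there are $\delta,C_1>0$ with the following property. If $\delta_j\le\delta$ and $\varepsilon:=\max_{|l-k|\le4L}|c^j_l|$, then
$$|c^{j+N}_n|\le(2\lambda)^N\varepsilon\quad\text{whenever }I_{j+N,n}\subset I_{j,k}.$$
Moreover, for $0\le l\le N$, both $f_{j+l}-f_j$ and the jumps of level $j+l$ are bounded by $C_1\varepsilon$ on $I_{j,k}$.

For $\varepsilon=0$ this is polynomial reproduction. Otherwise, take a sequence of counterexamples with $\delta\to0$ and $C_1\to\infty$. Step 1 and Lemma 5.1(c) bound all the normalized quantities and produce a model orbit. Its jumps contradict (4.5).

*Step 3: iteration.* As long as $\delta_j\le\delta$, Step 2 gives
$$\|c^j\|_\infty+\|f_{j+1}-f_j\|_\infty\le C(2\lambda)^{j-j_0}\|c^{j_0}\|_\infty.$$
By Markov's inequality, the first two derivatives of $f_{j+1}-f_j$ obey this bound with an extra factor $Cb^{2j}$. By (5.1) and $2\lambda b^2<1$, the sum of these derivative bounds tends to zero with $\eta$. For small $\eta$ the induction therefore continues indefinitely, and $\sup_j\delta_j\to0$ as $\eta\to0$.

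Thus $f_j$, $f_j'$, and $f_j''$ converge uniformly. Their discontinuities tend to zero, so their limits are continuous. Iterating Step 2 locally also gives
$$|f-f_{j+l}|\le C(2\lambda)^l\max_{|k'-k|\le6L}|c^j_{k'}|\quad\text{on }I_{j,k},\tag{5.2}$$
with the same bound for the jumps of level $j+l$ in that cell.

On any $2L+2$ consecutive cells of level $j$, the limit $f$ is within $O((2\lambda)^j)$ of a single element of $\Pi_{2L}$. Hence
$$s(f)\ge\min\{2L+1,\,-\log_b(2\lambda)\}.$$
The same argument applies directly to the linearized scheme, with $\lambda$ in place of $2\lambda$. This proves Theorem 2.1(a) and (c), Theorem 2.2, and the convergence in Theorem 2.3. For $b=3$, Proposition 4.4 also gives
$$\bar s\ge-\log_3\lambda_0-\tilde O(1/L).\tag{5.3}$$

**5.2. The upper bounds.** Choose a local minimum of $F$ if $\alpha\le1/2$, and a local maximum otherwise. Translate it to the origin. Then $\beta\le1/2$, and one of the models (i)–(iii) of section 4.2 applies. Let $\xi$ be its center. We construct samples with
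$$s(f)\le-\log_b\lambda_-.\tag{5.4}$$
This proves Theorem 2.1(b) and, by (5.3), Theorem 2.3.

*Step 1: the data.* Choose a finitely supported sequence $v$ whose model interpolants at level zero have a window vector of jumps $c^*\ne0$ in the interior of $\mathcal C$. This is possible because the $k$th jump is a linear function of $v_{k-L-1},\dots,v_{k+L}$ in which the last coefficient is nonzero.

For $h=b^{-j_0}$, choose $0<\varepsilon=o(h^2)$ such that the quadratic Taylor remainder of $F$ on $[-20Lh,20Lh]$ is $o(\varepsilon)$. For $|\theta|\le1$ put
$$y_k^{j_0}:=m\big(F(\cdot-(\xi+\theta)h);I_{j_0,k}\big)+\varepsilon v_k.$$
For small $h$ these are $\eta$-samples of translates of $F$.

*Step 2: placing the extremum.* By (P3) and the uniform estimates of section 5.1, $\lim_jf_j'(\xi h)$ is continuous in $\theta$. It equals $-\theta hF''(0)+o(h)$, uniformly in $\theta$. It therefore vanishes for some $\theta=o(1)$, which we fix. Then
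$$|f_j'(\xi h)|\le Cb^j\|c^j\|_\infty=o(b^{-j})\tag{5.5}$$
as $h\to0$, uniformly in $j\ge j_0$.

Number the cells at each level from the one containing $\xi h$. By (5.5), every shape that arises from these central cells as $h\to0$ belongs to the chosen model. Lemma 5.1(c), with $M=8L$, and Lemma 3.1 show that for small $h$,
$$\|c^{j+1}-T_{j-j_0}c^j\|_0\le\varepsilon_0\|c^j\|_0\qquad\forall j\ge j_0.$$
By Lemma 5.1(a) and (b), $c^{j_0}/\varepsilon\to c^*$ on the window. Fix $h$ so small that also $0\ne c^{j_0}\in\mathcal C$. Proposition 4.4 then gives $c^j\in\mathcal C$ for all $j\ge j_0$, and the numbers $e_j:=|\Theta(c^j)|$ satisfy
$$e_{j+1}\ge\lambda_-e_j>0.\tag{5.6}$$

*Step 3: magnification.* Let $j\to\infty$ with $j-j_0$ even, and rescale the central cell of level $j$ to $[0,1]$. We have $f_j'(\xi h)=o(b^{-j})$, and the limit of $f_j''$ is continuous and nonzero at $\xi h$. The central polynomials $P_j$ therefore have shape $(x-\xi)^2$ with scale of order $b^{-2j}$, while $e_j=o(b^{-2j})$.

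Fix an index $k$. For some fixed $l$, the cell $k$ of level $j$ lies in the central cell of level $j-l$ or next to it. By (5.2) and (5.6),
$$|c^j_k|\le C\|c^{j-l}\|_0\le C\lambda_-^{-l}e_j.$$
Lemma 5.1(c) thus applies with $M=\infty$. Along a subsequence, $(f_{j+l}-P_j)/e_j$ converges for every $l$ to the level-$l$ function $\tilde f_l$ of a model orbit. By (5.6), its jumps satisfy
$$|\Theta(\tilde c^{\,l})|\ge\lambda_-^l\qquad\forall l.\tag{5.7}$$
By (5.2), both $(f-P_j)/e_j$ and $\tilde f_l$ converge locally uniformly to the same continuous function $\tilde f$.

Suppose that (5.4) fails. Since $e_j\ge\text{const}\cdot\lambda_-^j$, all differences of order $2L+1$ of $\tilde f$ then vanish, so $\tilde f\in\Pi_{2L}$. Lemma 4.6 gives $\tilde c^{\,l}=0$ for large $l$, which contradicts (5.7). ∎

**Discussion.** The functions in Theorem 2.1(b) are synthesized with all detail coefficients equal to zero. For a cornered loss and large $L$, no decay condition on the details of the dyadic pyramid of [10] can therefore guarantee a reconstruction in $C^s$ with $s>\log_2L+C$.

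The theorem concerns worst-case data, since the construction places an extremum at a prescribed point. We have not determined the exponent for almost every initial sequence, nor the first degree at which the nonlinear and linear exponents separate. The losses $|t|^p$ with $p\ne1,2$ are neither cornered nor curved, and they are not covered here.

Finally, the small margin in the triadic case reflects the fact that the rate $\lambda_0$ of the linear scheme is itself only a power of $L$. A similar distinction between odd and even dilations is known for linear wavelets [1].
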